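# Uniform Recovery of Decaying Sparse Signals below the Spark Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-convex methods such as truncated Huber minimization are observed to recover decaying sparse signals from very few measurements. Yet the known guarantees that cover all such signals with one Gaussian matrix require order $s\log(n/s)$ measurements. This paper determines the true number. Fix $\alpha>1$, let $\log n\ll s\le n/2$, and consider the $s$-sparse vectors in $\mathbb R^n$ whose sorted magnitudes decrease by factors of at least $\alpha$. We prove that a Gaussian matrix becomes injective on this class at the sharp threshold
$$m=s+(1+o(1))\sqrt{\log_\alpha\tbinom ns},$$
which is asymptotically half of the spark bound $2s$. We then add a safeguard to the block coordinate descent (BCD) scheme for the truncated Huber penalty. The new algorithm recovers every signal of the class in $O(mn^2)$ operations, with $m-s$ within a constant factor of the optimum. The exponent of its noise amplification also has the optimal order. Finally, at linear sparsity, BCD with continuation alone achieves uniform recovery at any fixed ratio $m/s>1$, on a class that contains signals of bounded dynamic range.

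**Keywords.** truncated Huber penalty, uniform sparse recovery, decaying signals, block coordinate descent, Gaussian matrices, sharp threshold

**MSC codes.** 94A12, 90C26, 65K10, 60B20

## 1. Introduction

Sparse recovery asks for a vector $\bar x\in\mathbb R^n$ with at most $s$ non-zero entries, given
$$b=A\bar x,\qquad A\in\mathbb R^{m\times n},\quad m<n .$$
A guarantee is *uniform* if one matrix works for every signal in a class. Uniform guarantees face two classical barriers [2]. No matrix distinguishes all $s$-sparse vectors unless $m\ge 2s$, which we call the spark bound. Moreover, $L_1$ minimization recovers all of them only if $m\gtrsim s\log(n/s)$. Its success depends only on the support and the signs of $\bar x$, so no assumption on the magnitudes helps it.

Non-convex methods do respond to magnitudes. Yang, Morigi, Ng and Wen [15] minimize the truncated Huber penalty
$$\Phi_\mu(x)=\sum_{i=1}^n\min\{1,x_i^2/\mu^2\}\quad\text{subject to}\quad Ax=b \tag{1.1}$$
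by BCD with continuation in $\mu$. On their exponentially decaying test signal, this is the only one of eight methods that is exact. Wang and Yin [13] observed a similar benefit of decay for iterative support detection. The theory in [15] shows that BCD stops at a local minimizer. It leaves open when that point is $\bar x$, and how many measurements decay can save.

The existing answers mostly concern greedy methods. Call a vector *$\alpha$-strongly decaying* if its sorted magnitudes satisfy $|x|_{(j)}\ge\alpha|x|_{(j+1)}$ for all $j$. Davenport and Wakin [1] proved uniform recovery by orthogonal matching pursuit (OMP) for large $\alpha$. They assume a restricted isometry property of order $s+1$, which again requires $m\gtrsim s\log(n/s)$. Herzet, Drémeau and Soussen [4] used decay to weaken coherence conditions. The closest result is that of Wen, Zhang and Yu [14]. They show that OMP recovers one *fixed* strongly decaying signal from $(\sqrt s+O_\alpha(\sqrt{\log n}))^2$ Gaussian measurements. The amplitude-dependent thresholds for message passing in [10] are also non-uniform. Below the spark bound, almost every sparse vector is still identifiable [7], but this gives neither a uniform statement nor an efficient decoder.

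We measure decay by the largest value of the quadratic part of (1.1):
$$\kappa(x)=\sup_{\mu>0}\ \frac1{\mu^2}\sum_{i:\,|x_i|\le\mu}x_i^2,\qquad \mathcal D(s,\kappa)=\{x:\|x\|_0\le s,\ \kappa(x)\le\kappa\}. \tag{1.2}$$
Up to a factor of four, $\kappa(x)$ is the largest number of magnitudes in one interval $(t,2t]$. An $\alpha$-strongly decaying vector has $\kappa(x)\le(1-\alpha^{-2})^{-1}$. Throughout, we write
$$d=m-s,\qquad H=\log\tbinom ns .$$

Our main result, Theorem 3.6, gives an $O(mn^2)$ algorithm that recovers all of $\mathcal D(s,\kappa)$ from one Gaussian matrix when
$$d\ \ge\ \max\{5\sqrt{kH},\ Ck^2\log n\},\qquad k=\lceil2\kappa\rceil .$$
In particular, $(1+o(1))s$ measurements suffice whenever $\kappa=o(\sqrt{s/\log n})$. Theorem 4.2 gives the sharp threshold for injectivity. It shows that the term $\sqrt{kH}$ is necessary for every decoder, and Corollary 4.3 does the same for the noise amplification. Corollary 3.2 treats the BCD iteration of [15] itself at linear sparsity, where $\kappa$ may be proportional to $n$.

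The difficulty is that a greedy step is unreliable with probability about $e^{-cd/\kappa}$, while there are $e^H$ supports. When $d\ll H$, a union bound cannot make every step reliable. We therefore allow unreliable steps and count them. They can be detected from $A$ and the indices chosen so far, and each can be neutralized at the price of one measurement. Along a fixed sequence of indices their probabilities multiply. Hence no sequence contains more than $O(\kappa H/d)$ of them, and this is affordable once $d^2\gtrsim\kappa H$.

The detection test is Tropp's cumulative coherence [11], applied to projected columns as in [9]. Multiplying tail bounds along an orthogonalization is an idea also used for volume-preserving embeddings by Magen and Zouzias [8].

Section 2 collects the properties of the model. Section 3 presents and analyzes the algorithms, section 4 proves the sharp threshold, and section 5 concludes.

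## 2. Truncated Huber model for decaying signals

We write $\|\cdot\|$ for the Euclidean and spectral norms, and we take $s\ge1$ and $\kappa\ge1$. For $S\subset\{1,\dots,n\}$, the vector $x_S$ equals $x$ on $S$ and zero elsewhere, and $\mathbb R^S$ is the space of vectors supported on $S$. A *Gaussian* matrix has independent $N(0,1)$ entries.

We always assume $\operatorname{spark}(A)=m+1$, meaning that any $m$ columns are linearly independent. This holds almost surely for Gaussian $A$. We put $V=\ker A$.

### 2.1. Consequences of decay

**Lemma 2.1.** *Let $\kappa(x)\le\kappa$ and let $u=x_T$ for some index set $T$. Then*
$$\|u\|\le\sqrt\kappa\,\|u\|_\infty,\qquad \|u\|_1\le2\sqrt\kappa\,\|u\|\le2\kappa\|u\|_\infty .$$
*Deleting the $t$ largest entries of $u$ leaves a vector of norm at most $(1-1/\kappa)^{t/2}\|u\|$.*

*Proof.* Deleting entries does not increase the sum in (1.2), so $\kappa(u)\le\kappa$. Let $a_1\ge a_2\ge\cdots$ be the non-zero magnitudes of $u$, and put $E_j=\sum_{i\ge j}a_i^2$. Taking $\mu=a_j$ gives $E_j\le\kappa a_j^2$. The case $j=1$ is the first inequality. The last assertion follows from $E_{j+1}=E_j-a_j^2\le(1-1/\kappa)E_j$. Finally,
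$$a_j=\frac{E_j-E_{j+1}}{a_j}\le\sqrt\kappa\,\frac{E_j-E_{j+1}}{\sqrt{E_j}}\le2\sqrt\kappa\,\big(\sqrt{E_j}-\sqrt{E_{j+1}}\big),$$
and summing over $j$ bounds $\|u\|_1$. ∎

### 2.2. The quadratic subproblem

The BCD scheme of [15] alternately minimizes $\mu^{-2}\|(\mathbf 1-\omega)\circ x\|^2+\|\omega\|_0$ over feasible $x$ and binary $\omega$. We identify $\omega$ with its support $S$, the set of coordinates *released* from the quadratic penalty. For $|S|\le m$, the $x$-subproblem is
$$x(S)=\arg\min\{\|x_{S^c}\|:Ax=b\}.$$
Let $\Pi_S$ be the orthogonal projector onto
$$W_S=\{w\in\operatorname{range}(A^\top):w_S=0\}=(V+\mathbb R^S)^\perp .$$
Since $V\cap\mathbb R^S=\{0\}$, this space has dimension $m-|S|$.

**Lemma 2.2.** *The minimizer $x(S)$ is unique, and $x(S)_{S^c}=\Pi_Sy=\Pi_Sy_{S^c}$ for every $y$ with $Ay=b$.*

*Proof.* As $x$ ranges over $y+V$, the vector $x_{S^c}$ ranges over $(y+V+\mathbb R^S)\cap\mathbb R^{S^c}$. The unique shortest vector of $y+V+\mathbb R^S$ is $\Pi_Sy$, and it lies in $\mathbb R^{S^c}$. A feasible $x$ is determined by $x_{S^c}$ because $V\cap\mathbb R^S=\{0\}$. ∎

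### 2.3. A quantitative spark condition

For $L\le m$, let $\sigma_L\in(0,1]$ be the sine of the smallest angle between $V$ and a subspace $\mathbb R^S$ with $|S|\le L$. Thus
$$\|v_{S^c}\|\ge\sigma_L\|v\|\qquad(v\in V,\ |S|\le L). \tag{2.1}$$
Equivalently, $\operatorname{dist}(u,V)\ge\sigma_L\|u\|$ for every $L$-sparse $u$. Since $\|\Pi_Su\|=\min_{w\in\mathbb R^S}\operatorname{dist}(u+w,V)$, we also have
$$\|\Pi_Su\|\ge\sigma_L\|u\|\qquad(u\in\mathbb R^{S^c},\ |S|+\|u\|_0\le L). \tag{2.2}$$
The next estimate is of a kind known from erasure-robust frames [12].

**Lemma 2.3.** *Let $A$ be Gaussian and $2\le L\le m-4$. With probability at least $1-2/n$,*
$$\sigma_L\ge\frac{m-L+1}{9\sqrt{mn}}\left(n\tbinom nL\right)^{-1/(m-L+1)} .$$

*Proof.* By [3, Proposition 10.4], an $m\times L$ Gaussian matrix $G$ satisfies
$$\mathbb P\Big(\sigma_{\min}(G)\le\frac{m-L+1}{e\sqrt m\,t}\Big)\le t^{-(m-L+1)}\qquad(t\ge1).$$
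Choose $t^{m-L+1}=n\binom nL$ and take a union bound over the $L$-column submatrices of $A$. Also $\|A\|\le3\sqrt n$ except with probability $e^{-n/2}\le1/n$. Now use $\operatorname{dist}(u,V)\ge\|Au\|/\|A\|$. ∎

## 3. Block coordinate descent methods

### 3.1. Continuation without a safeguard

For $x=x(S)$, define $F_\mu(S)=|S|+\|x_{S^c}\|^2/\mu^2$ and
$$\Delta_\mu(S)=F_\mu(S)-\Phi_\mu(x)=\sum_{i\notin S}\Big(\frac{x_i^2}{\mu^2}-1\Big)_++\sum_{i\in S}\Big(1-\frac{x_i^2}{\mu^2}\Big)_+ . \tag{3.1}$$
One BCD iteration replaces $S$ by $S^+=\{i:|x_i|>\mu\}$. If $F_\mu(S)\le m$, then $|S^+|\le\Phi_\mu(x)\le m$, so $x(S^+)$ is defined. Using $x$ as a competitor in the subproblem for $S^+$ gives
$$F_\mu(S^+)\le\Phi_\mu(x)=F_\mu(S)-\Delta_\mu(S). \tag{3.2}$$
The following algorithm uses the iteration of [15], with a specified start, stopping rule and schedule.

> **Algorithm 1** (BCD with continuation).
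> 1. Set $S=\emptyset$ and $\mu=\|x(\emptyset)\|$.
> 2. While $\Delta_\mu(S)>1$, replace $S$ by $S^+$.
> 3. Report $x(S)$, halve $\mu$, and return to step 2.

One pass through steps 2 and 3 is an *epoch*. A related continuation method was analyzed under coherence and restricted isometry conditions in [6]. Here $\sigma_L$ may be small.

**Theorem 3.1.** *Let $s<L\le m$ and $\sigma=\sigma_L$, and suppose that $L-s\ge240\kappa/\sigma^4$. Let $b=A\bar x$ with $0\ne\bar x\in\mathcal D(s,\kappa)$. Then every epoch of Algorithm 1 takes at most $L$ iterations and ends with*
$$\|x(S)-\bar x\|\le10\sqrt\kappa\,\mu/\sigma^2 .$$
*The reported vector equals $\bar x$ once $12\sqrt\kappa\,\mu<\sigma^2\min\{|\bar x_i|:\bar x_i\neq0\}$.*

*Proof.* Put $t=\lceil2\kappa\log(3/\sigma)\rceil\le4\kappa/\sigma$. We show that $F_\mu(S)\le L-t$ throughout. Initially $F_\mu(\emptyset)=1$. By (3.2), each iteration lowers $F_\mu$ by more than one. So an epoch preserves the inequality and has at most $L$ iterations.

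At the end of an epoch, put $u=\bar x_{S^c}$, $w=x(S)_{S^c}=\Pi_Su$ and $v=x(S)-\bar x\in V$. Let $T$ index the $t$ largest non-zero entries of $u$, or all of them if there are fewer. Then $|S\cup T|\le L$, and $\|u_{T^c}\|\le\sigma\|u\|/3$ by Lemma 2.1. By (2.2),
$$\|w\|\ge\sigma\|u_T\|-\|u_{T^c}\|\ge\tfrac{\sqrt8-1}{3}\,\sigma\|u\|\ge\tfrac12\sigma\|u\| .$$
Since $\Delta_\mu(S)\le1$, (3.1) gives $\|w\|_\infty\le\sqrt2\,\mu$. Hence
$$\|w\|^2=\langle w,u\rangle\le\sqrt2\,\mu\|u\|_1\le2\sqrt{2\kappa}\,\mu\|u\| .$$
Together these yield $\|w\|^2\le32\kappa\mu^2/\sigma^2$ and $\|u\|\le12\sqrt\kappa\,\mu/\sigma^2$. As $v_{S^c}=w-u$, (2.1) applied to $S\cup T$ gives
$$\sigma\|v\|\le\|w\|+\|u_{T^c}\|\le\tfrac53\|w\| ,$$
which proves the error bound. Under the last hypothesis of the theorem, the bound on $\|u\|$ forces $u=0$, and then $w=v=0$.

It remains to check that halving $\mu$ preserves the inequality. Let $J=S\setminus\operatorname{supp}\bar x$. By (3.1), $|J|\le1+\|v_J\|^2/\mu^2\le1+100\kappa/\sigma^4$. Therefore
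$$F_{\mu/2}(S)\le s+|J|+4\|w\|^2/\mu^2\le s+229\kappa/\sigma^4\le L-t .\qquad∎$$

A fixed point of BCD has $\Delta_\mu(S)=0$. The recovery statements therefore also hold when each epoch is run to a fixed point, as in [15].

**Corollary 3.2.** *For all $0<\rho<\delta<1$ there is $c_0>0$ with the following property. If $A$ is Gaussian with $m=\lceil\delta n\rceil$, then with probability tending to one, Algorithm 1 exactly recovers every non-zero vector of $\mathcal D(\lfloor\rho n\rfloor,c_0n)$.*

*Proof.* Take $L=\lfloor(\rho+\delta)n/2\rfloor$. Lemma 2.3 and $\binom nL\le2^n$ bound $\sigma_L$ below by a positive constant depending only on $\rho$ and $\delta$. Apply Theorem 3.1. ∎

This class contains geometric signals with $\lfloor\rho n\rfloor$ non-zero entries, arbitrary support and signs, and dynamic range at most $e^{\rho/c_0}$. For $\delta<2\rho$, no matrix with $m$ rows allows $L_1$ minimization to recover them all.

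### 3.2. Safeguarded scheme

Theorem 3.1 charges every epoch for the worst angle $\sigma_L$. For $d$ of order $\sqrt H$, that angle is far too small, so we now change the update of $S$.

For $|S|<m$ and $j\notin S$, we have $(\Pi_S)_{jj}>0$ by (2.2). Define
$$z(S,j)=\frac{\Pi_Se_j}{(\Pi_S)_{jj}}-e_j,\qquad \xi_j=\frac{x(S)_j}{(\Pi_S)_{jj}} .$$
The vector $z(S,j)$ vanishes on $S\cup\{j\}$ and is orthogonal to $W_{S\cup\{j\}}$. Moreover, for every $y$ with $Ay=b$,
$$\|e_j+z(S,j)\|^2=\frac1{(\Pi_S)_{jj}},\qquad \xi_j=y_j+\langle z(S,j),y\rangle , \tag{3.3}$$
where the second identity follows from Lemma 2.2. Taking $y=x(S\cup\{j\})$ shows that $\xi_j$ is the value coordinate $j$ would take if it were released. The vector $z(S,j)$ describes the interference from the other coordinates.

Put $k=\lceil2\kappa\rceil$ and $\tau=9/20$. Let $\|z\|_{(k)}$ be the sum of the $k$ largest magnitudes of $z$. We call $j$ *unsafe for $S$* if $\|z(S,j)\|_{(k)}>\tau$.

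> **Algorithm 2** (safeguarded scheme). Input: $A$, $b$, $k$ and $L\le m$.
> 1. Set $S=\emptyset$.
> 2. Repeat $L$ times:
>    - if some $j\notin S$ is unsafe for $S$, add one such $j$ to $S$ (*safeguard step*);
>    - otherwise add an index $j\notin S$ that maximizes $|\xi_j|$ (*greedy step*).
> 3. Return $\hat x=x(S)$.

The projector has the rank-one update $\Pi_{S\cup\{j\}}=\Pi_S-\Pi_Se_je_j^\top\Pi_S/(\Pi_S)_{jj}$, and $x(S)_{S^c}=\Pi_SA^\dagger b$. With linear-time selection, each step costs $O(n^2)$. The whole algorithm uses $O(mn^2)$ arithmetic operations and comparisons.

For any sequence $j_1,\dots,j_L$ of distinct indices, write $S_t=\{j_1,\dots,j_t\}$. We call step $t$ *unsafe* if $j_t$ is unsafe for $S_{t-1}$. This notion does not involve $b$.

**Lemma 3.3.** *Suppose that every sequence of $L$ distinct indices has at most $L-s$ unsafe steps. Then for every $b\in\mathbb R^m$ and every $\bar x\in\mathcal D(s,\kappa)$, Algorithm 2 satisfies*
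$$\|\hat x-\bar x\|\le22\sqrt\kappa\,\sigma_L^{-2}\,\|A^\dagger(b-A\bar x)\| .$$

*Proof.* Put $\sigma=\sigma_L$, $\zeta=A^\dagger(b-A\bar x)$ and $y=\bar x+\zeta$, so that $Ay=b$. We claim that the final set satisfies
$$\|\bar x_{S^c}\|_\infty\le20\|\zeta\|/\sigma . \tag{3.4}$$
There are at least $s$ greedy steps. If they all select indices in $\operatorname{supp}\bar x$, then the final set contains the support and (3.4) holds.

Otherwise, consider a greedy step that selects an index outside the support. Let $S$ be the current set and $u=\bar x_{S^c}$. Lemma 2.1 gives $\|u\|_1\le k\|u\|_\infty$, so $|\langle z,u\rangle|\le\|z\|_{(k)}\|u\|_\infty$ for every $z$. No index is unsafe at this step, and $(\Pi_S)_{ii}\ge\sigma^2$ for $i\notin S$ by (2.2). Hence (3.3) gives
$$|\xi_i-\bar x_i|\le\tau\|u\|_\infty+\|\zeta\|/\sigma\qquad(i\notin S).$$
Comparing the selected index with a largest entry of $u$, we obtain
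$$(1-\tau)\|u\|_\infty-\|\zeta\|/\sigma\le\tau\|u\|_\infty+\|\zeta\|/\sigma .$$
This is (3.4) for the current set, and it persists as the set grows.

For the final set, $\hat x-y\in V$ and $(\hat x-y)_{S^c}=(\Pi_S-I)y_{S^c}$. By (2.1), Lemma 2.1 and (3.4),
$$\sigma\|\hat x-y\|\le\|y_{S^c}\|\le20\sqrt\kappa\,\|\zeta\|/\sigma+\|\zeta\| .$$
Adding $\|y-\bar x\|=\|\zeta\|$ completes the proof. ∎

### 3.3. Recovery analysis

In this subsection $A$ is Gaussian, $k\le n$, and $c=2/(21k)$. The function $k\log(1+\tau^2/k)$ increases with $k$ and exceeds $4/21$ at $k=2$. Therefore
$$(1+\tau^2/k)^{-1/2}\le e^{-c}. \tag{3.5}$$

**Lemma 3.4.** *Fix distinct indices $j_1,\dots,j_L$ with $L\le m$, and a set $\mathcal B\subset\{1,\dots,L\}$. Then*
$$\mathbb P(\text{all steps in }\mathcal B\text{ are unsafe})\le\prod_{t\in\mathcal B}(2n)^ke^{-c(m-t+1)} .$$

*Proof.* Write $W_t=W_{S_t}$, $z_t=z(S_{t-1},j_t)$ and $r=m-t+1$. The law of $\operatorname{range}(A^\top)$ is orthogonally invariant. So $W_{t-1}$ is a uniformly distributed $r$-dimensional subspace of $\mathbb R^{S_{t-1}^c}$, a space of dimension $r+n-m$. The squared norm of the projection of $e_{j_t}$ onto it has the law of $\chi_r^2/(\chi_r^2+\chi^2_{n-m})$, with independent chi-square variables. By (3.3), $\|z_t\|^2$ has the law of $\chi^2_{n-m}/\chi_r^2$.

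Let $O$ be an orthogonal map that fixes $\mathbb R^{S_t}$ pointwise. Applying $O$ to $\operatorname{range}(A^\top)$ sends $(W_t,z_t)$ to $(OW_t,Oz_t)$. These maps act transitively on the pairs formed by an $(m-t)$-dimensional subspace of $\mathbb R^{S_t^c}$ and a vector of $\mathbb R^{S_t^c}$ of prescribed norm orthogonal to it. Given $\|z_t\|$, the pair $(W_t,z_t)$ thus has the unique invariant law.

It follows that $\|z_t\|$ is independent of $W_t$. Given both, the direction of $z_t$ is uniform in the $(n-m)$-dimensional space $\mathbb R^{S_t^c}\cap W_t^\perp$. So, conditionally on $W_t$, the vector $z_t$ has the law of $g/\chi_r$, where $g$ is standard Gaussian in that space and $\chi_r$ is independent of $g$.

Now $\|z_t\|_{(k)}$ is the maximum of $\langle z_t,a\rangle$ over at most $(2n)^k$ vectors $a\in\{0,\pm1\}^n$ with $k$ non-zero entries. Each $\langle g,a\rangle$ is centered Gaussian with variance at most $k$. Using (3.5),
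$$\mathbb P(\text{step }t\text{ is unsafe}\mid W_t)\le(2n)^k\,\mathbb E\,e^{-\tau^2\chi_r^2/(2k)}=(2n)^k(1+\tau^2/k)^{-r/2}\le(2n)^ke^{-cr}.$$
All $z_{t'}$ with $t'>t$ are functions of $W_t$. Condition on $W_t$ for the smallest $t\in\mathcal B$, and use induction on $|\mathcal B|$. ∎

A direct union bound over sequences would cost $L\log n$ in the exponent. The next lemma reduces this to about $\log\binom nL$ by separating the last steps from the others.

**Lemma 3.5.** *Let $L\le n/2$ and $m-L\ge k\log(2n)/c$, and put $h=\log\big(n\binom nL\big)$. With probability at least $1-2/n$, every sequence of $L$ distinct indices has at most*
$$\sqrt{23k(h+\log n)}+400k\log^2(2L)$$
*unsafe steps.*

*Proof.* Number the steps from the end by $p=L-t+1$. By hypothesis, the factor in Lemma 3.4 for this step is at most $e^{-cp}$. Put $D=\lceil h/(11\log 2L)\rceil$. Call a step *late* if $p\le D$, and *early* otherwise.

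Which late steps are unsafe depends only on the set $S_L$ and the ordered list of late indices. There are at most $\binom nLL^D$ such choices, and at most $2^D$ sets of late steps. A set of $B$ steps has $\sum p\ge B^2/2$. So the probability that some sequence has at least $B_1$ unsafe late steps is at most
$$\tbinom nL(2L)^De^{-cB_1^2/2}.$$
This equals $1/n$ for $B_1^2=21k(h+D\log2L)$, which is at most $23k(h+\log n)$.

For the early steps, there are at most $\binom nLL^L$ sequences and $2^L$ sets of steps. The probability that some sequence has at least $B_2$ unsafe early steps is at most
$$\tbinom nL(2L)^Le^{-cDB_2}.$$
This equals $1/n$ for $B_2=(h+L\log2L)/(cD)$. Since $\binom nL\ge2^L$, we have $L\le2h$, and hence
$$B_2\le\tfrac{231}2\,k\log(2L)\,(1+2\log2L)\le400k\log^2(2L).\qquad∎$$

**Theorem 3.6.** *There is an absolute constant $C$ with the following property. Let $A$ be Gaussian with $m=s+d\le n/2$, let $k=\lceil2\kappa\rceil$, and suppose that*
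$$d\ge\max\{5\sqrt{kH},\ Ck^2\log n\}. \tag{3.6}$$
*Run Algorithm 2 with $L=m-\lceil d/50\rceil$. With probability at least $1-4/n$, simultaneously for all $\bar x\in\mathcal D(s,\kappa)$ and all $b\in\mathbb R^m$,*
$$\|\hat x-\bar x\|\le n^Ce^{100H/d}\,\|A^\dagger(b-A\bar x)\| . \tag{3.7}$$
*In particular, every $\bar x\in\mathcal D(s,\kappa)$ is recovered exactly from $b=A\bar x$.*

*Proof.* For large $C$, the hypotheses of Lemmas 2.3 and 3.5 hold. We work on the event that both conclusions hold. From $\binom nL\le\binom nsn^{L-s}$ and $L-s\le d-2$ we get $h+\log n\le H+d\log n$. So every sequence has at most
$$4.8\sqrt{kH}+\sqrt{23kd\log n}+400k\log^2(2m)$$
unsafe steps.

By (3.6), the first term is at most $0.96d$ and the second is at most $d\sqrt{23/C}$. For the third, $s\le2H\le d^2$ gives $m\le2d^2$, so $\log^2(2m)=O(\sqrt d)$. Since $k\le\sqrt{d/C}$, the third term is $O(d/\sqrt C)$. For large $C$, the total is therefore at most $0.97d\le L-s$, and Lemma 3.3 applies.

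Finally, Lemma 2.3 gives
$$\log(1/\sigma_L)\le\log(9n)+50h/d\le50H/d+\log(9n)+50\log n .$$
As $\kappa\le n$, this proves (3.7). ∎

## 4. Optimality of the number of measurements

We now determine when uniform recovery is possible at all. Throughout this section $A$ is Gaussian, $n\to\infty$ and $s\le n/2$. "With high probability" means with probability tending to one. We use the bounds
$$s\log2\le s\log(n/s)\le H\le s\log n .$$

### 4.1. Kernel vectors with a prescribed pattern

A *symmetric cone* is a Borel subset of $\mathbb R^q\setminus\{0\}$ that is invariant under multiplication by non-zero scalars. Its *measure* is its standard Gaussian measure. For positive definite $\Sigma$ and standard Gaussian $g\in\mathbb R^q$, the direction of $\Sigma^{-1/2}g$ has density
$$f_\Sigma(\theta)=(\det\Sigma)^{1/2}(\theta^\top\Sigma\theta)^{-q/2} \tag{4.1}$$
with respect to the uniform law on the sphere.

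**Lemma 4.1.** *Fix $\varepsilon\in(0,1)$. Let $m=s+d$ with $d\ge0$, and let $q\ge2$. Suppose that $(d+q)\log n=o(H)$ and $q^2=O(n)$. Let $\mathcal C\subset\mathbb R^q$ be a symmetric cone of measure at least $e^{-(1-\varepsilon)H}$. Then with high probability there are disjoint sets $S,T$ with $|S|=m+1-q$ and $|T|=q$, and a vector $v\in V$ supported on $S\cup T$, such that $(v_i)_{i\in T}\in\mathcal C$.*

*Proof.* We apply the second moment method to several independent choices of $T$.

*Step 1: blocks.* Let $N\to\infty$ so slowly that $Nq\log n=o(H)$. Split $A$ into blocks $G_1,\dots,G_N$ of $q$ columns each and a matrix $B$ of $n'=n-Nq$ columns. Put $\ell=m+1-q$. Then $\ell\sim s$ and $Nq=o(s)$. Changing one argument of a binomial coefficient by one changes its logarithm by at most $\log n$, so $\log\binom{n'}\ell=H+o(H)$.

Take QR factorizations $G_a=U_aR_a$ with positive diagonal in $R_a$. Each $U_a$ is a uniform orthonormal $q$-frame independent of $R_a$. Since $q=o(m)$ and $N\le m$, with high probability every $R_a$ has condition number at most two. We condition on such $R_1,\dots,R_N$. By (4.1), the cone $\mathcal C_a=R_a\mathcal C$ has measure
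$$p_a\ge2^{-q}e^{-(1-\varepsilon)H}.$$

Fix $a$ and write $U=U_a$, $p=p_a$. Let $S$ be a set of $\ell$ columns of $B$, with submatrix $B_S$. Almost surely, the ranges of $B_S$ and $U$ meet in a line spanned by $U\theta_S$, where $\theta_S$ is a unit vector defined up to sign. If $\theta_S\in\mathcal C_a$, then $G_aR_a^{-1}\theta_S\in\operatorname{range}(B_S)$ gives the required kernel vector. Define
$$Y_a=\frac{\#\{S:\theta_S\in\mathcal C_a\}}{p\binom{n'}\ell}.$$
The law of $U$ is invariant under right multiplication by orthogonal matrices. So $\theta_S$ is uniform given $B$, and $\mathbb E[Y_a\mid B]=1$.

*Step 2: pairs.* Let $|S\cap S'|=i$ with $\nu=m-i\ge4q$. Let $P$ project onto the orthogonal complement of $\operatorname{range}(B_{S\cap S'})$, and put $\Sigma=U^\top PU$.

Condition on $U$ and $P$. The ranges of $PB_{S\setminus S'}$ and $PB_{S'\setminus S}$ are then independent uniform subspaces of dimension $\nu+1-q$ in $\operatorname{range}(P)$. Each meets $\operatorname{range}(PU)$ in a uniform line. Hence $\theta_S$ and $\theta_{S'}$ are conditionally independent with density $f_\Sigma$. By Cauchy–Schwarz and the rotation invariance of the law of $\Sigma$,
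$$\mathbb P(\theta_S,\theta_{S'}\in\mathcal C_a)\le p^2\,\mathbb E\,\psi(\Sigma),\qquad\psi(\Sigma):=f_\Sigma(e_1)^2=\frac{\det\Sigma}{\Sigma_{11}^{\,q}} .$$

To compute this expectation, take an independent upper triangular $R$ such that $G=UR$ is Gaussian. Then $\psi(G^\top PG)=\psi(\Sigma)\,\psi(G^\top G)$, and the two factors are independent. The matrices $G^\top PG$ and $G^\top G$ are Wishart with $\nu$ and $m$ degrees of freedom.

A Wishart determinant with $\nu$ degrees of freedom is a product of independent variables $\chi_\nu^2,\dots,\chi^2_{\nu-q+1}$, the first of which is the $(1,1)$ entry. The corresponding mean of $\psi$ is therefore
$$w_\nu=\prod_{l=1}^{q-1}\frac{\nu-l}{\nu-2l}.$$
For $\nu\ge4q$ we have $|\frac{\mathrm d}{\mathrm d\nu}\log w_\nu|\le2q^2/\nu^2$. Consequently,
$$\frac{\mathbb P(\theta_S,\theta_{S'}\in\mathcal C_a)}{p^2}\le\frac{w_{m-i}}{w_m}\le\exp\Big(\frac{2q^2i}{(m-i)^2}\Big). \tag{4.2}$$

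*Step 3: the second moment.* The quantity $\mathbb EY_a^2$ is the average of the left side of (4.2) over all pairs $S,S'$. Fix $\beta>0$ so small that $2\beta\ell\log(en/(\beta\ell))\le\varepsilon H/2$ for all large $n$.

For pairs with $\ell-i<\beta\ell$, bound the ratio by $1/p$. Each $S$ has at most $(en/(\beta\ell))^{2\beta\ell}\le e^{\varepsilon H/2}$ such partners. These pairs contribute at most
$$\frac{e^{\varepsilon H/2}}{p\binom{n'}\ell}\le e^{-\varepsilon H/2+o(H)} .$$

For the other pairs, $m-i\ge\beta\ell\ge4q$ when $n$ is large. Then (4.2) is at most $e^{\lambda i}$, where $\lambda=2q^2/(\beta\ell)^2\to0$. The overlap $i$ is hypergeometric, and its moment generating function is at most that of the corresponding binomial variable [5, Theorem 4]. These pairs thus contribute at most
$$\Big(1+\frac{\ell}{n'}(e^\lambda-1)\Big)^\ell\le\exp\Big(\frac{4q^2}{\beta^2n'}\Big)=O(1).$$
Hence $\mathbb EY_a^2\le K$, with $K$ independent of $n$, $a$ and the conditioned matrices $R_a$.

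*Step 4: amplification.* By Markov's inequality, $\sum_a\mathbb E[Y_a^2\mid B]\le N^{3/2}$ except with probability $K/\sqrt N$. Since $\mathbb E[Y_a\mid B]=1$, two applications of Cauchy–Schwarz then give
$$\sum_a\mathbb P(Y_a>0\mid B)\ge\sum_a\frac1{\mathbb E[Y_a^2\mid B]}\ge\sqrt N .$$
The $Y_a$ are independent given $B$. So they all vanish with probability at most $K/\sqrt N+e^{-\sqrt N}$, which tends to zero. ∎

### 4.2. Sharp threshold

**Theorem 4.2.** *Fix $\varepsilon\in(0,1)$ and $\kappa_0>1$. Let $\kappa\ge\kappa_0$ satisfy $\kappa\log^2n=o(H)$, and put*
$$\alpha=\sqrt{\frac\kappa{\kappa-1}},\qquad d_*=\sqrt{\log_\alpha\tbinom ns}.$$

*(a) If $m\ge s+(1+\varepsilon)d_*$, then with high probability $A$ is injective on $\mathcal D(s,\kappa)$.*

*(b) If $m\le s+(1-\varepsilon)d_*$ and $\kappa H=O(n)$, then with high probability two distinct $\alpha$-strongly decaying $s$-sparse vectors have the same image under $A$. Both belong to $\mathcal D(s,\kappa)$.*

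For fixed $\alpha$, the growth conditions hold whenever $\log n=o(s)$.

*Proof.* Put $\gamma=\log\alpha\asymp1/\kappa$, so that $\gamma d_*^2=H$. The hypotheses give $d_*\to\infty$, $d_*\log n=o(H)$ and $d_*=o(s)$. Adding rows preserves injectivity, and deleting rows preserves collisions. We may therefore take $d=\lceil(1+\varepsilon)d_*\rceil$ in (a) and $d=\lfloor(1-\varepsilon)d_*\rfloor$ in (b). Put $t=d+1$.

(a) Suppose that $x\ne x'$ lie in $\mathcal D(s,\kappa)$ and $Ax=Ax'$. Let $J$ be the intersection of their supports. Then $m+1\le\|x-x'\|_0\le2s-|J|$, so $|J|\le s-t$. Extend $J$ to a set $S$ of size $s-t$.

The vectors $u=x_{S^c}$ and $u'=x'_{S^c}$ have disjoint supports, and $u\neq u'$ by the spark condition. Rescale so that $\|u-u'\|=1$. Let $P$ project onto the orthogonal complement of the columns of $A$ indexed by $S$. Its rank is $2t-1$, and $PA(u-u')=0$.

Put $\eta=e^{-\gamma t}$. By Lemma 2.1, the $l$-th largest entry of $u$ has magnitude at most $e^{-\gamma(l-1)}$, and the entries after the $t$-th have norm at most $\eta$. The same holds for $u'$. Keep the $t$ largest entries of each vector, round them toward zero to multiples of $\eta$, and subtract the results. This gives $w\in\mathbb R^{S^c}$ with $\|w-(u-u')\|\le4\sqrt t\,\eta$. It lies in a deterministic set of size at most
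$$\Big(\prod_{l=1}^t3ne^{\gamma(t-l+1)}\Big)^2=(3n)^{2t}e^{\gamma t(t+1)} .$$
Since $\gamma t\ge H/d_*\gg\log n$, we have $\|w\|\ge1/2$ for large $n$. On the event $\|A\|\le3\sqrt n$, it follows that $\|PAw\|\le24n\eta\|w\|$.

For fixed $S$ and $w$, the ratio $\|PAw\|/\|w\|$ is distributed as the norm of a standard Gaussian vector in dimension $2t-1$. It is at most $24n\eta$ with probability at most $(24n\eta)^{2t-1}$. There are at most $e^H$ sets $S$. So the probability of a collision is at most
$$e^{-n/2}+\exp\big(H+\gamma t(t+1)-\gamma t(2t-1)+O(t\log n)\big).$$
The last exponent equals $H-\gamma d^2+o(H)$, which tends to $-\infty$.

(b) Let $q=2t$. Let $\mathcal C$ consist of the vectors in $\mathbb R^q$ without zero entries whose two halves are both $\alpha$-strongly decaying. Substituting $\alpha^{l-1}|u|_{(l)}$ for the sorted magnitudes shows that the $\alpha$-strongly decaying vectors in $[-1,1]^t$ have volume $2^t\alpha^{-t(t-1)/2}$. The Gaussian density on $[-1,1]^q$ is at least $(2\pi e)^{-t}$. So, for large $n$, the measure of $\mathcal C$ is at least
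$$e^{-\gamma t(t-1)-O(t)}\ge e^{-(1-\varepsilon)H}.$$

Since $q^2=O(\kappa H)=O(n)$, Lemma 4.1 applies. It gives $v\in V$ supported on disjoint sets $S,T_1,T_2$ of sizes $s-t,t,t$, where $v_{T_1}$ and $v_{T_2}$ are non-zero and $\alpha$-strongly decaying. Let $y\in\mathbb R^S$ have entries $M(2\alpha)^l$ for $1\le l\le s-t$, and put
$$x=y+v_{T_1},\qquad x'=y-v_S-v_{T_2}.$$
Both vectors are $s$-sparse, and both are $\alpha$-strongly decaying when $M$ is large. Their difference is $v\in V\setminus\{0\}$. ∎

For $\kappa\ge2$ we have $k\gamma\le(\kappa+\frac12)\log\frac\kappa{\kappa-1}<1.74$, and hence $5\sqrt{kH}\le7d_*$. The first term in (3.6) dominates when $\kappa^3\log^2n=o(H)$. In this range, and with $\kappa H=O(n)$, the excess $m-s$ required by Algorithm 2 is asymptotically at most seven times the excess required by any decoder.

### 4.3. Noise amplification

The exponential factor in (3.7) cannot be avoided either.

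**Corollary 4.3.** *Fix $\varepsilon\in(0,1)$ and let $\kappa>1$. Suppose that $d\to\infty$, $d\log n=o(H)$ and $d^2=O(n)$. With high probability, every decoder $b\mapsto\hat x$ that satisfies*
$$\|\hat x-\bar x\|\le\Lambda\|A^\dagger(b-A\bar x)\|\qquad\text{for all }b\in\mathbb R^m,\ \bar x\in\mathcal D(s,\kappa)$$
*has $\Lambda\ge e^{(1-\varepsilon)H/d}$.*

*Proof.* Let $q=d+2$ and $\eta=e^{-(1-\varepsilon/2)H/(d+1)}$. The cone
$$\{\theta\ne0:\ |\theta_l|\le\eta|\theta_1|\text{ for }l\ge2\}$$
has measure at least $e^{-O(d)}\eta^{d+1}$. By Lemma 4.1, there is a kernel vector $v'+v''$ such that $v'\ne0$ is $s$-sparse and $\|v''\|\le\sqrt{d+1}\,\eta\|v'\|$.

As in the previous proof, choose $x$ with the same support as $v'$ so that $x$ and $x+v'$ both lie in $\mathcal D(s,\kappa)$. On input $b=Ax$, the decoder must return $x$. Its guarantee for $\bar x=x+v'$ then gives
$$\|v'\|\le\Lambda\|A^\dagger Av''\|\le\Lambda\|v''\| .$$
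Thus $\Lambda\ge1/(\eta\sqrt{d+1})$. The claim follows because $d\to\infty$ and $H/d\gg\log n$. ∎

## 5. Conclusions

Decay removes both classical barriers to uniform recovery from Gaussian measurements. For $\alpha$-strongly decaying signals, the threshold is $s+(1+o(1))\sqrt{\log_\alpha\binom ns}$. A safeguarded form of the truncated Huber scheme reaches the second-order term up to a constant factor in polynomial time. At linear sparsity, BCD with continuation already succeeds uniformly at every fixed ratio $m/s>1$ on a class containing signals of bounded dynamic range.

The results have limits. A signal with $s$ non-zero entries and $\kappa(x)\le\kappa$ occupies at least $s/(4\kappa)$ dyadic ranges of magnitude. Exact recovery near the threshold therefore needs accurate data, and Corollary 4.3 shows that no decoder avoids this. The operation counts assume exact arithmetic, and no numerical experiments are reported.

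Three questions remain open: whether polynomial time can reach the exact constant in $d_*$, whether the term $k^2\log n$ in (3.6) can be removed, and whether Theorem 4.2(b) holds without the condition $\kappa H=O(n)$.
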